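\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pop}{\boldsymbol{P}_\varphi}
\newcommand{\Ps}{\mathcal{P}_\varphi}
\newcommand{\Rs}{\mathcal{R}_\lambda(\varphi)}
\newcommand{\Pint}{\Phi_{\mathrm{int}}}
\newcommand{\Lper}{L^2_{\mathrm{per}}}

\begin{document}

\title{A Short Proof of the Generalized Sampling Theorem\\ for Frequency Localized Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof of Hammerich's generalized sampling theorem is given. The theorem concerns
finite-energy signals passed through a prefilter whose translates by multiples of the sampling interval form
a Riesz sequence. After division by the power spectrum of the prefilter, the reconstruction subspace becomes
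a space of periodic functions. The sampling series is then read off from one Fourier series, and the error
estimate follows from the Cauchy--Schwarz inequality. The squared pointwise error, relative to the norm of
the localization space, is at most four times the energy of the prefilter outside the Nyquist band. This
bound never exceeds half of the original one. As a supplement, the best constant in the weighted form of the
estimate is determined for every positive nondecreasing weight.
\end{abstract}

\section{Introduction}
The classical sampling theorem presupposes an ideal low-pass filter in front of the sampler, whereas a
physical filter only attenuates high frequencies. Hammerich \cite[Theorem 3]{Ham} proved a sampling theorem
for such ``soft'' bandlimitation. Under a Riesz condition and a moment condition on the prefilter, the
sampling series of every output signal converges, interpolates the samples, and approximates the signal with
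an explicit error bound. His proof inverts a frame operator by means of a dual generator, imports a
projection formula from \cite{BDR}, and derives an integral kernel for the reconstruction operator. The
resulting error integral is split in two, and Chebyshev's inequality is applied to infinitely many tails. We
know of no other proof of the complete statement in the literature.

The aim of this note is to prove the whole theorem without these steps. Our tools are Plancherel's theorem,
Fourier series in $L^2$, and orthogonal projection in a Hilbert space. The saving comes from the fact that
no formula for the projection is needed. The reconstruction error is orthogonal, in the frequency domain,
to all periodic functions. Testing it against the periodic exponentials gives the interpolation property
and the sampling series. Testing it against one further periodic function gives the error bound, in a
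stronger form than in \cite{Ham}.

The ideas combined here have a long history. Periodic functions in the $L^2$-space of a spectral measure
occur in Lloyd's work on sampling stationary processes \cite{Lloyd}, and periodic multipliers are basic to
the theory of shift-invariant spaces \cite{BDR}. For the Fourier description of minimal norm interpolation
from a lattice or subgroup, see \cite{FPW}, \cite{Winkle}. Bounding the error of an optimal interpolant by
that of a convenient competitor is a standard principle of optimal recovery and kernel interpolation
\cite{GW}, \cite{WS}. Our competitor, the periodically continued exponential, comes from the classical
analysis of aliasing. The closest result known to us is Brown's bound \cite{Brown} for the mean-square
error of the sinc series of a stationary process, which is also four times the out-of-band power. What we
contribute is the arrangement of these ideas into one direct proof of Hammerich's theorem. None of the
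results just quoted is used in it.

Section 2 fixes the assumptions. The proof consists of three short propositions, which treat the
localization space (Section 3), the sampling series (Section 4) and the error (Section 5). The theorem is
stated in Section 6. The subsections after it, on best constants and examples, are not needed for its proof.

We keep the notation of \cite{Ham}. The norm of $L^2(\R)$ is $\|\cdot\|$, and
$\hat f(\xi)=(2\pi)^{-1/2}\int_\R e^{-ix\xi}f(x)\,dx$. A sampling interval $\lambda>0$ is fixed, and
\[
  \Lambda=2\pi/\lambda,\qquad I=[-\pi/\lambda,\pi/\lambda),\qquad e_x(\xi)=e^{-ix\xi}.
\]
``Periodic'' means $\Lambda$-periodic. $\Lper$ is the Hilbert space of periodic functions $p$ with
$\|p\|_I^2=\Lambda^{-1}\int_I|p|^2\,d\xi<\infty$. It has the orthonormal basis $\{e_{n\lambda};\,n\in\Z\}$.

\section{Prefilter and Assumptions}
For a prefilter function $\varphi$ put
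\[
  \rho(\xi)=|\hat\varphi(\xi)|^2,\qquad a(\xi)=\Lambda\sum_{k\in\Z}\rho(\xi+k\Lambda).
\]
We assume:
\begin{itemize}
\item[(i)] $\varphi\in L^2(\R)$.
\item[(ii)] $M_w(\varphi)=\int_\R w(|\xi|)\rho(\xi)\,d\xi<\infty$, where the weight $w$ is positive and
nondecreasing on $(0,\infty)$.
\item[(iii)] There are constants $A,B$ with $0<A\le a(\xi)\le B<\infty$ a.e.
\end{itemize}
These are the assumptions of \cite{Ham} for any one admissible $\lambda$, except that the growth condition
on $w$ is dropped. Condition (iii) is the Riesz condition in the form \cite[Ineq.\ (4)]{Ham}; see also
Remark \ref{rem}. Condition (ii) is not used before Section 6.

The prefilter acts on $f\in L^2(\R)$ by
\begin{equation}\label{P}
  (\Pop f)(x)=\int_\R f(y)\overline{\varphi(y-x)}\,dy
             =\int_\R e^{ix\xi}\hat f(\xi)\overline{\hat\varphi(\xi)}\,d\xi .
\end{equation}
The output $g=\Pop f$ is continuous. Since $\hat\varphi$ is bounded by (iii), $g$ lies in $L^2(\R)$, and
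$\hat g=\sqrt{2\pi}\,\hat f\,\overline{\hat\varphi}$. The autocorrelation function $\Phi=\Pop\varphi$ thus
has $\hat\Phi=\sqrt{2\pi}\,\rho$. The \emph{interpolating function} is the continuous function $\Pint$ with
\begin{equation}\label{Pint}
  \hat\Phi_{\mathrm{int}}(\xi)
  =\frac{\hat\Phi(\xi)}{\frac{\Lambda}{\sqrt{2\pi}}\sum_{k\in\Z}\hat\Phi(\xi+k\Lambda)}
  =\frac{\hat\Phi(\xi)}{a(\xi)} .
\end{equation}

\section{Localization Space}
\begin{definition}[\cite{Ham}]
The localization space is $\Ps=\Pop L^2(\R)$ with the norm given by
\begin{equation}\label{norm}
  \|g\|_\varphi^2=\frac1{2\pi}\int_{\{\rho>0\}}\frac{|\hat g|^2}{\rho}\,d\xi .
\end{equation}
The reconstruction subspace $\Rs$ is the closed linear span in $\Ps$ of the functions
$\Phi(\cdot-n\lambda)$, $n\in\Z$.
\end{definition}

Let $H=L^2(\R,\rho\,d\xi)$, with inner product $(F,G)_\rho=\int_\R F\overline G\rho\,d\xi$ and norm
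$\|\cdot\|_\rho$. We call $G=\hat g/\hat\Phi$, defined where $\rho>0$, the \emph{symbol} of $g\in\Ps$.

\begin{proposition}\label{symbol}
The map $g\mapsto G$ is a linear isometry of $\Ps$ onto $H$, and for all $x\in\R$
\begin{equation}\label{eval}
  g(x)=(G,e_x)_\rho,\qquad |g(x)|\le\|\varphi\|\,\|g\|_\varphi .
\end{equation}
The signals with symbols $e_{n\lambda}$ and $e_{n\lambda}/a$ are $\Phi(\cdot-n\lambda)$ and
$\Pint(\cdot-n\lambda)$, respectively.
\end{proposition}

\begin{proof}
The symbol of $g=\Pop f$ is $\hat f/\hat\varphi\in H$, and every $G\in H$ is obtained by taking
$\hat f=G\hat\varphi$. Now (\ref{norm}) reads $\|g\|_\varphi=\|G\|_\rho$, and (\ref{P}) reads
$g(x)=(G,e_x)_\rho$. The inequality follows because $\|e_x\|_\rho=\|\varphi\|$. The last assertion follows
from $\hat g=G\hat\Phi$ and (\ref{Pint}).
\end{proof}

\section{Reconstruction by a Fourier Series}
From now on $\tilde g$ denotes the orthogonal projection of $g\in\Ps$ onto $\Rs$, and $\tilde G$ its symbol.

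\begin{proposition}\label{series}
The symbols of the elements of $\Rs$ are exactly the functions in $\Lper$. In particular, $\Pint\in\Rs$.
For every $g\in\Ps$ we have $\tilde g(n\lambda)=g(n\lambda)$, $n\in\Z$, and
\begin{equation}\label{ser}
  \tilde g=\sum_{n\in\Z}g(n\lambda)\,\Pint(\cdot-n\lambda),
\end{equation}
where the series converges, in any order, in $\Ps$ and uniformly on $\R$.
\end{proposition}

\begin{proof}
Cutting $\R$ into translates of $I$ gives
\begin{equation}\label{fold}
  \int_\R u\rho\,d\xi=\frac1\Lambda\int_I ua\,d\xi
\end{equation}
for periodic $u\ge0$, and hence, by (iii), for periodic $u$ integrable over $I$. With $u=|p|^2$ we obtain
$A\|p\|_I^2\le\|p\|_\rho^2\le B\|p\|_I^2$. So $\Lper$ is a closed subspace of $H$ in which the span of the
$e_{n\lambda}$ is dense. By Proposition \ref{symbol} it corresponds to $\Rs$, and it contains the symbol
$1/a$ of $\Pint$.

Since $G-\tilde G$ is orthogonal to $e_{n\lambda}$, (\ref{eval}) and (\ref{fold}) give
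\[
  g(n\lambda)=\tilde g(n\lambda)=(\tilde G,e_{n\lambda})_\rho
  =\frac1\Lambda\int_I a\tilde G\,\overline{e_{n\lambda}}\,d\xi .
\]
Thus the samples are the Fourier coefficients of $a\tilde G\in\Lper$. Dividing its Fourier series by
$a\ge A$ yields
\[
  \tilde G=\sum_{n\in\Z}g(n\lambda)\,e_{n\lambda}/a ,
\]
with convergence in any order in $\Lper$, hence in $H$. By Proposition \ref{symbol} this is (\ref{ser}) in
the norm of $\Ps$, and by (\ref{eval}) the convergence is uniform.
\end{proof}

\begin{remark}\label{rem}
For completeness we recall how (iii) follows from the Riesz property in the time domain,
$A\sum|c_n|^2\le\|\sum c_n\varphi(\cdot-n\lambda)\|^2\le B\sum|c_n|^2$. Identity (\ref{fold}) for $u\ge0$
needs only (i). It shows that $a\in L^1(I)$ and that the middle term equals
$\Lambda^{-1}\int_I|\sum c_ne_{n\lambda}|^2a\,d\xi$. For $c_n=N^{-1/2}e^{in\lambda\eta}$, $0\le n<N$, this
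is a Fej\'er mean of $a$ at $\eta$. These means lie in $[A,B]$ and tend to $a$ in $L^1(I)$, so (iii) holds.
\end{remark}

\section{Error Estimate}
The energy of the prefilter function outside the Nyquist band is
\[
  T_\lambda(\varphi)=\int_{|\xi|\ge\pi/\lambda}|\hat\varphi(\xi)|^2\,d\xi .
\]

\begin{proposition}\label{error}
For all $g\in\Ps$ and $x\in\R$ we have $|g(x)-\tilde g(x)|^2\le4\,T_\lambda(\varphi)\,\|g\|_\varphi^2$.
\end{proposition}

\begin{proof}
The function $G-\tilde G$ has norm at most $\|g\|_\varphi$ and is orthogonal to every $q\in\Lper$. Hence
\begin{equation}\label{comp}
  |g(x)-\tilde g(x)|=|(G-\tilde G,\,e_x-q)_\rho|\le\|g\|_\varphi\,\|e_x-q\|_\rho .
\end{equation}
Take for $q$ the periodic function that equals $e_x$ on $I$. Then $e_x-q$ vanishes on $I$ and has modulus at
most $2$ elsewhere, so $\|e_x-q\|_\rho^2\le4T_\lambda(\varphi)$.
\end{proof}

\section{Sampling Theorem}
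\begin{theorem}[Generalized Sampling Theorem]\label{GST}
Let $\varphi$, $w$ and $\lambda$ satisfy {\rm(i)--(iii)}. Then $\Pint\in\Rs$, and for every $g\in\Ps$ the
series
\[
  \tilde g(x)=\sum_{n\in\Z}g(n\lambda)\,\Pint(x-n\lambda)
\]
converges both in $\Ps$ and uniformly on $\R$. Its sum lies in $\Rs$ and agrees with $g$ on $\lambda\Z$. For
$g\ne0$ and all $x\in\R$, the relative error $\epsilon_\lambda(x)=|g(x)-\tilde g(x)|/\|g\|_\varphi$ obeys
\begin{equation}\label{main}
  \epsilon_\lambda^2(x)\le4\,T_\lambda(\varphi)\le\frac{4M_w(\varphi)}{w(\pi/\lambda)} .
\end{equation}
In particular, the estimate of {\rm\cite[Theorem 3]{Ham}} holds:
\begin{equation}\label{old}
  \epsilon_\lambda^2(x)\le8M_w(\varphi)\sum_{n=1}^\infty\frac1{w((2n-1)\pi/\lambda)} .
\end{equation}
\end{theorem}

\begin{proof}
Propositions \ref{series} and \ref{error} give everything up to the first inequality in (\ref{main}). The
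second holds because $w(|\xi|)\ge w(\pi/\lambda)$ for $|\xi|\ge\pi/\lambda$. The last member of
(\ref{main}) is half of the term $n=1$ on the right of (\ref{old}).
\end{proof}

\subsection{The Best Constant for a Given Weight}
Damping the function $q$ in (\ref{comp}) leads to the optimal bound in terms of $M_w(\varphi)$. For the
quadratic weight, a related minimax problem for stationary processes is discussed in \cite{ZRE}.

\begin{proposition}\label{best}
Fix $\lambda>0$ and a positive nondecreasing weight $w$, and let
\[
  \kappa=\operatorname*{ess\,inf}_{0<t<\Lambda/2}\Bigl(\sqrt{w(t)}+\sqrt{w(\Lambda-t)}\Bigr).
\]
The supremum of $\epsilon_\lambda^2(x)/M_w(\varphi)$ over all complex-valued $\varphi$ satisfying
{\rm(i)--(iii)}, all nonzero $g\in\Ps$ and all $x\in\R$ equals $4/\kappa^2$.
\end{proposition}

\begin{proof}
Note that $\kappa\ge\sqrt{w(\Lambda/2)}>0$. For $\xi\in I\setminus\{0\}$ write $u=\sqrt{w(|\xi|)}$ and
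$v=\sqrt{w(\Lambda-|\xi|)}\ge u$. Let $q$ be the periodic function equal to $\frac{v-u}{v+u}\,e_x$ there.
Then $|e_x-q|$ equals $2u/(u+v)$ at $\xi$, and is at most $2v/(u+v)$ at $\xi+k\Lambda$ for $k\ne0$. Since
$|\xi+k\Lambda|\ge\Lambda-|\xi|$ for $k\ne0$, it follows that $|e_x-q|^2\le4w(|\cdot|)/\kappa^2$ a.e.\ on
$\R$. Now (\ref{comp}) gives $\epsilon_\lambda^2(x)\le4M_w(\varphi)/\kappa^2$.

Conversely, let $\kappa'>\kappa$ and $\delta>0$. Choose a set $E\subset(0,\Lambda/2)$ of measure $|E|>0$,
bounded away from $0$, on which $\sqrt{w(t)}+\sqrt{w(\Lambda-t)}\le\kappa'$. Put $D=E\cup(E-\Lambda)$.
Define $\hat\varphi=\sqrt\rho$, where $\rho=w(|\cdot|)^{-1/2}$ on $D$, $\rho=\delta$ on $I\setminus E$, and
$\rho=0$ elsewhere. This $\rho$ is bounded, has compact support and has a positive lower bound on $I$, so
(i)--(iii) hold. The signal whose symbol is $e_{\lambda/2}/\rho$ on $D$ and zero elsewhere is
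\[
  g(x)=\int_De^{i(x-\lambda/2)\xi}\,d\xi=(1-e^{-i\Lambda x})\int_Ee^{i(x-\lambda/2)\xi}\,d\xi .
\]
Its samples vanish, so $\tilde g=0$, while $g(\lambda/2)=2|E|$. Moreover,
\[
  \|g\|_\varphi^2=\int_D\sqrt{w(|\xi|)}\,d\xi\le\kappa'|E|,\qquad
  M_w(\varphi)\le\kappa'|E|+\delta\Lambda\,w(\Lambda/2).
\]
Letting $\delta\to0$ shows that the supremum is at least $4/(\kappa')^2$. Finally let $\kappa'\to\kappa$.
\end{proof}

If $w(t)=\min(t,\Lambda/2)$ for $t\le\Lambda$, with arbitrary growth afterwards, then
$\kappa^2=w(\pi/\lambda)$. Hence neither of the two bounds in (\ref{main}) holds in general with a constant
smaller than $4$. If $\sqrt w$ is convex, then $\kappa^2=4w(\pi/\lambda)$ and the optimal bound is
\[
  \epsilon_\lambda^2(x)\le M_w(\varphi)/w(\pi/\lambda).
\]
This covers the weights $e^{s\xi^2}$, $s>0$, and $|\xi|^s$, $s\ge2$. For $w(\xi)=\xi^2$ it improves
\cite[Ineq.\ (25)]{Ham} by the factor $\pi^2$.

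\subsection{Examples}
For the three prefilters of \cite[Section 6.1]{Ham}, the first bound in (\ref{main}) can be used directly.

\medskip\noindent
1) Let $\varphi(x)=\sin(\pi\beta x)/(\pi\beta x)$ and $\lambda=1/\beta$, where $\beta>0$. Then $a=1/\beta$,
$\Pint=\varphi$ and $T_\lambda(\varphi)=0$. The classical sampling theorem follows, with no limit over
weights.

\medskip\noindent
2) For the Gaussian $\hat\varphi(\xi)=(2\pi)^{-1/2}e^{-\xi^2/(2\beta^2)}$ and any $\lambda>0$,
\[
  \epsilon_\lambda^2(x)\le\frac4\pi\int_{\pi/\lambda}^\infty\frac{\lambda\xi}{\pi}\,e^{-\xi^2/\beta^2}\,d\xi
  =\frac{2\beta^2\lambda}{\pi^2}\,e^{-\pi^2/(\lambda\beta)^2}.
\]
The exponent is twice the one in \cite[Ineq.\ (31)]{Ham}. Gaussian tail bounds were already applied to this
prefilter in earlier work of Hammerich, as reported in \cite[Section 6.1]{Ham}.

\medskip\noindent
3) The B-spline of order $m\ge2$ has $\rho(\xi)\le(2\pi)^{-1}(2/|\xi|)^{2m}$. For every $\lambda$
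satisfying (iii) we get
\[
  \epsilon_\lambda^2(x)\le\frac{8}{(2m-1)\pi}\Bigl(\frac{2\lambda}{\pi}\Bigr)^{2m-1},
\]
whereas \cite[Ineq.\ (34)]{Ham} gives the orders $\lambda^s$ with $s<2m-1$.

\end{document}
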